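\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Optimal One-Codebook CFMA for Two-User Gaussian MIMO Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In compute-forward multiple access (CFMA), each user has one dithered lattice codebook and the receiver decodes integer combinations of the codewords in succession. For the two-user Gaussian multiple-input multiple-output (MIMO) multiple access channel (MAC), Zhang, Evans and Zhu obtained achievable rates by scaling each lattice with a real number. We scale with matrices and prove a matching converse. For given input covariance constraints and $d$ lattice dimensions per channel use, with $d$ at least the covariance ranks, we find in closed form all positive rate pairs achievable when the first combination involves both users. The converse allows arbitrary lattices, shaping regions, modulation maps and equalizers, provided that the first decoder uses the dithers only through the combination it decodes. This gives necessary and sufficient conditions for reaching the dominant face and for covering all of it. With successive cancellation included, the scheme is always within $d/4$ bits per user of the capacity pentagon, whereas scalar scaling with the same covariances can have an unbounded gap. For more users we prove a sufficient condition. When all channel matrices have full row rank and fixed positive definite covariances are scaled up, it covers a fraction of the dominant face that tends to one.
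\end{abstract}

\section{Introduction}\label{sec_intro}
Signals that share a wireless medium arrive superimposed, and the receiver has to separate them. Giving each transmitter its own time slot removes the interference but in general gives up rate \cite{Tse05}. The whole capacity region of a Gaussian MAC can be reached by joint decoding, by time sharing between successive cancellation orders \cite{ElGamalKim}, or by rate splitting \cite{Rimoldi96}. The first needs a multiuser decoder, and the other two need more codebooks than users.

Compute-and-forward (CF) \cite{Nazer11} makes use of the superposition. An integer combination of lattice points is a lattice point, so a single-user decoder can recover it. Decoding several combinations in succession attains the sum capacity under suitable conditions \cite{Ordentlich13,Nazer16}, and the resulting rates can be written as differences of entropies \cite{Pastore21}. In MIMO two-way relaying, joint decompositions of the two channel matrices have been used to align the users' signals \cite{Khina11,Yuan12}.

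CFMA was introduced by Zhu and Gastpar \cite{Zhu17}, who scale the lattice of each user by a real number. With two single-antenna users, their scheme covers the capacity region once the signal-to-noise ratios are large enough. Zhang, Evans and Zhu \cite{Zhang23} carried the scheme over to two MIMO users and found that it often misses the sum capacity even at high power. They asked whether it can be improved, and whether some modification is capacity-achieving for all channels. Their later paper \cite{Zhang24} allows general precoders and leaves their optimization open. It also studies a parallel scheme, which has one codebook and one decoding step for each transmit antenna.

This paper keeps one codebook and one decoding step per user, and scales each lattice by a matrix. Theorem~\ref{thm_rate} gives the resulting rates, which contain those of \cite[Theorem~1]{Zhang23} and \cite[Theorem~1]{Zhang24}. Our main result is Theorem~\ref{thm_region}. For two users with given covariance constraints and lattice dimension, it finds the best matrices in closed form and shows that no code in the class of Section~\ref{sec_coding} does better when the first combination involves both users. Within this class, both questions of \cite{Zhang23} are thereby answered. The scheme can be improved, by an unbounded amount for given covariances. On the other hand, there are channels on which no such code reaches the sum capacity at any power. We finally give a sufficient condition for any number of users (Theorem~\ref{thm_many}), for which we have no converse.

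\section{System Model}\label{sec_model}
We consider a real Gaussian MIMO MAC with $L\ge2$ users. Each user has $t$ antennas, the receiver has $r$ antennas, and the $r\times t$ channel matrices $\mb H_l$ are fixed and known to all. The output at time $s=1,\dots,n$ is
\begin{equation}
\mb y_s=\sum_{l=1}^L\mb H_l\mb x_{l,s}+\mb z_s,
\end{equation}
with independent $\mb z_s\sim\mathcal N(\mb 0,\mb I_r)$. For given $\mb K_l\succeq\mb 0$, the inputs satisfy
\begin{equation}\label{eq_cov}
\frac1n\sum_{s=1}^n\mathbb E[\mb x_{l,s}\mb x_{l,s}^T]\preceq\mb K_l .
\end{equation}
A vector without a time index is the concatenation over all $n$ uses, and $\bar{\mb A}=\mb I_n\otimes\mb A$. Logarithms are binary, and $|\mb A|$ is the absolute value of the determinant.

We fix a positive integer $d\ge\max_l\operatorname{rank}\mb K_l$ and use lattices of dimension $N=dn$. The choice in \cite{Zhang23} is $d=t$. Let $\mb B_l$ be a $t\times d$ matrix with $\mb B_l\mb B_l^T=\mb K_l$, and let $\mb G_l=\mb H_l\mb B_l$. For $\mathcal S\subseteq[L]=\{1,\dots,L\}$ put
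\begin{equation}
C_{\mathcal S}=\frac12\log\Big|\mb I_r+\sum_{l\in\mathcal S}\mb G_l\mb G_l^T\Big|,
\end{equation}
and write $C_l=C_{\{l\}}$ and $C=C_{[L]}$. The capacity region under (\ref{eq_cov}) is given by $\sum_{l\in\mathcal S}R_l\le C_{\mathcal S}$ for all $\mathcal S$ \cite{ElGamalKim}. For $L=2$ we call it the pentagon. Its dominant face is the part where $\sum_lR_l=C$.

Rates will be expressed through independent standard Gaussian vectors $S_1,\dots,S_L\in\mathbb R^d$, $Z\in\mathbb R^r$, and $Y=\sum_l\mb G_lS_l+Z$. For jointly Gaussian $U,V$ let
\begin{equation}
\sigma(U|V)=\tfrac12\log|\operatorname{Cov}(U|V)|.
\end{equation}
This is differential entropy up to a constant, so it obeys the chain rule and does not increase under conditioning. Also $\sigma(S_{\mathcal S}|Y,S_{\mathcal S^c})=-C_{\mathcal S}$.

\section{Coding scheme}\label{sec_coding}
We first define the class of codes to which the converse applies. All sets and maps are Borel, and $\vol(\Lambda)$ is the volume of a fundamental cell of the lattice $\Lambda$.

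In a \emph{CFMA code}, user $l$ has a full-rank lattice $\Lambda_l\subset\mathbb R^N$, a shaping region $\mathcal V_l$ that meets every coset of $\Lambda_l$ in exactly $M_l$ points, and a modulation map $f_l:\mathcal V_l\to\mathbb R^{tn}$. The dither is a uniformly random coset of $\Lambda_l$, known to the receiver. The uniform message selects one of the $M_l$ points $\mb t_l$ of $\mathcal V_l$ in this coset, and $\mb x_l=f_l(\mb t_l)$ is sent. All messages and dithers are independent. Thus $\mb t_l$ is uniform on $\mathcal V_l$, and
\begin{equation}\label{eq_vol}
\vol(\mathcal V_l)=M_l\vol(\Lambda_l).
\end{equation}

The receiver has a nonsingular $L\times L$ integer matrix $(a_{kl})$ and, for each $k$, a lattice $\Lambda^{(k)}$ containing every $a_{kl}\Lambda_l$. The dithers determine the coset of $\mb u_k=\sum_la_{kl}\mb t_l$ modulo $\Lambda^{(k)}$. In step $k$ the receiver forms
\begin{equation}\label{eq_decoder}
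\hat{\mb u}_k=g_k\big(\mb y,\hat{\mb u}_1,\dots,\hat{\mb u}_{k-1},\mb u_k\bmod\Lambda^{(k)}\big)
\end{equation}
with an arbitrary function $g_k$. An error occurs if some $\hat{\mb u}_k\ne\mb u_k$. Otherwise the receiver solves for all $\mb t_l$. A tuple of positive rates is \emph{achievable} if there is a sequence of such codes with $n\to\infty$, satisfying (\ref{eq_cov}), with vanishing error probability and $\liminf\frac1n\log M_l\ge R_l$. A diagonal argument shows that a positive limit of achievable tuples is achievable.

The schemes of \cite{Zhu17,Zhang23} have this form. There $\mathcal V_l$ is the Voronoi region of a coarse lattice, $f_l$ is linear, and $g_k$ equalizes, removes the combined dither and decodes to a lattice point. What (\ref{eq_decoder}) excludes is a decoder that uses the individual dithers to search through the separate codebooks, that is, a joint decoder.

Our construction is specified by invertible $d\times d$ \emph{scaling matrices} $\mb A_l$. We take $\mathcal V_l$ to be the Voronoi region of a coarse lattice $\Lambda_l^C\subseteq\Lambda_l$ for the norm $\|\bar{\mb A}_l^{-1}\cdot\|$, with ties broken so that it is a fundamental cell. Apart from a small power back-off and a rare truncation, the input is
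\begin{equation}
\mb x_l=\bar{\mb B}_l\mb c_l,\qquad \mb c_l=\bar{\mb A}_l^{-1}\mb t_l .
\end{equation}
The vector $\mb c_l$ is nearly white for every $\mb A_l$. The scaling matrices therefore change how the lattices line up at the receiver without changing the input covariances.

\section{Achievable Rates}\label{sec_rate}
\begin{thm}\label{thm_rate}
Let $\mb A_1,\dots,\mb A_L$ be invertible and let $(a_{kl})$ be a nonsingular integer matrix. Put $T_l=\mb A_lS_l$, $U_k=\sum_la_{kl}T_l$ and $\sigma_k=\sigma(U_k|Y,U_1,\dots,U_{k-1})$. A positive rate tuple is achievable with these coefficients if
\begin{equation}\label{eq_rate}
R_l\le\log|\mb A_l|-\sigma_k\quad\text{whenever }a_{kl}\ne0 .
\end{equation}
\end{thm}

\begin{IEEEproof}
We use the random linear code ensemble of \cite{Loeliger97,Ordentlich16} and a comparison with Gaussian densities as in \cite{Erez04}. It suffices to achieve any rates $0<R_l'<R_l$. Replace each $\mb B_l$ by $\mb B_l'=\mb B_l/\sqrt{1+\eta}$, and let $\boldsymbol\Sigma_k$ be the resulting covariance of $U_k$ given $Y,U_1,\dots,U_{k-1}$. By continuity, there are $\eta,\delta>0$ such that
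\begin{equation}\label{eq_slack}
R_l'+\delta\le\log|\mb A_l|-\tfrac12\log|(1+\eta)\boldsymbol\Sigma_k|\quad\text{if }a_{kl}\neq0.
\end{equation}
Let $\mathcal B\subset\mathbb R^N$ be the centered ball of radius $\sqrt N$, so that $\vol(\mathcal B)=(2\pi e)^{N/2}2^{o(n)}$. Define the ellipsoids $\mathcal E_l=\bar{\mb A}_l\mathcal B$ and $\mathcal F_k=\sqrt{1+\eta}\,\bar{\boldsymbol\Sigma}_k^{1/2}\mathcal B$.

If $\mathcal E$ is one of these ellipsoids, a centered cube of side $1/N$ lies in $O(1/N)\,\mathcal E$. Place such a cube at each point of a translate of $\mathbb Z^N/N$ that lies in $\mathcal E$. The union of the cubes lies between $(1-O(1/N))\mathcal E$ and $(1+O(1/N))\mathcal E$. Hence, for large $n$, the number of these points is within a constant factor $c$ of $N^N\vol(\mathcal E)$.

Choose a prime $p\in[N^3,2N^3]$. The ellipsoids have diameter $O(\sqrt N)<p/N$, so two distinct points counted above differ by $\mb v/N$ with $\mb v\not\equiv\mb 0\pmod p$. Let $\boldsymbol\Phi$ be a uniformly random $N\times N$ matrix over $\mathbb F_p$ and let $\boldsymbol\Phi_m$ be its first $m$ rows. The lattices
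\begin{equation}
\Lambda(m)=\{\mb v/N:\mb v\in\mathbb Z^N,\ \boldsymbol\Phi_m\mb v\equiv\mb 0\}
\end{equation}
are nested. With probability $1-o(1)$ the matrix $\boldsymbol\Phi$ is invertible, and then $\vol(\Lambda(m))=p^m/N^N$. Let $m_l$ be the largest integer with $p^{m_l}/N^N\le\vol(\mathcal E_l)/N$, and let $j_l=\lceil nR_l'/\log p\rceil$. Since $m_l/N\to1/3$ and $j_l/N\to0$, we may take $\Lambda_l^C=\Lambda(m_l)$ and $\Lambda_l=\Lambda(m_l-j_l)$. Then $M_l=p^{j_l}\ge2^{nR_l'}$. Let $\Lambda^{(k)}$ be the finest $\Lambda_l$ with $a_{kl}\ne0$.

User $l$ sends $\bar{\mb B}_l'\mb c_l$ if $\frac1n\sum_s\mb c_{l,s}\mb c_{l,s}^T\preceq(1+\eta)\mb I_d$, and sends $\mb 0$ otherwise. This guarantees (\ref{eq_cov}). In step $k$ the receiver applies, at each time, the linear map that gives $\mathbb E[U_k|Y,U_1,\dots,U_{k-1}]$, and obtains an estimate $\tilde{\mb u}_k$. It outputs the point of the known coset that lies in $\tilde{\mb u}_k+\mathcal F_k$, if there is exactly one.

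We first show that $\Pr(\mb c_l\notin\mathcal B)\to0$ on average over $\boldsymbol\Phi$. By the choice of $\mathcal V_l$, we have $\mb c_l\in\mathcal B$ exactly when the coset of $\mb t_l$ modulo $\Lambda_l^C$ meets $\mathcal E_l$. This coset is distributed as that of $(\mb v+\mb f)/N$, with $\mb v$ uniform on $\{0,\dots,p-1\}^N$ and $\mb f$ uniform on $[0,1)^N$. It meets $\mathcal E_l$ if $\boldsymbol\Phi_{m_l}\mb v'\equiv\boldsymbol\Phi_{m_l}\mb v$ for some integer vector $\mb v'$ with $(\mb v'+\mb f)/N\in\mathcal E_l$. For invertible $\boldsymbol\Phi$ the vector $\boldsymbol\Phi_{m_l}\mb v$ is uniform, so at a cost of $o(1)$ we may replace it by an independent uniform vector $\mb s$. Given $\mb f$, the events $\boldsymbol\Phi_{m_l}\mb v'\equiv\mb s$ are pairwise independent and have probability $p^{-m_l}$. The expected number that occur is at least $N/c$. By Chebyshev's inequality, none occurs with probability at most $c/N$.

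Next fix an invertible $\boldsymbol\Phi$. The density of $\mb c_l$ is at most
\begin{equation}\label{eq_density}
\frac{|\mb A_l|^n}{\vol(\Lambda_l^C)}\le\frac{Np}{\vol(\mathcal B)}=2^{o(n)}(2\pi e)^{-N/2}.
\end{equation}
The standard Gaussian density is at least $(2\pi e)^{-N/2}$ on $\mathcal B$. So the probability of any event, intersected with $\{\mb c_l\in\mathcal B\text{ for all }l\}$, is at most $2^{o(n)}$ times its probability when the $\mb c_l$ are independent standard Gaussian vectors. The factor does not depend on $\boldsymbol\Phi$.

Let $\tilde{\mb z}_k=\mb u_k-\tilde{\mb u}_k$, computed with untruncated inputs and correct earlier combinations. It is a fixed linear function of $(\mb c_1,\dots,\mb c_L,\mb z)$, and in the Gaussian case it has law $\mathcal N(\mb 0,\bar{\boldsymbol\Sigma}_k)$. An error implies that some user truncates, or that some $\tilde{\mb z}_k\notin\mathcal F_k$, or that both $\tilde{\mb z}_k$ and $\tilde{\mb z}_k+\boldsymbol\lambda$ lie in $\mathcal F_k$ for some $k$ and some nonzero $\boldsymbol\lambda\in\Lambda^{(k)}$. In the Gaussian case, the first two events have exponentially small probability by the Chernoff bound. For the third, let $\Lambda^{(k)}=\Lambda_l$. Each candidate $\boldsymbol\lambda\in\mathbb Z^N/N$ belongs to $\Lambda_l$ with probability $p^{j_l-m_l}$. By (\ref{eq_slack}), the Gaussian probability of this event, averaged over $\boldsymbol\Phi$, is at most
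\begin{equation*}
cN^N\vol(\mathcal F_k)p^{j_l-m_l}\le cNp^{j_l+1}\frac{\vol(\mathcal F_k)}{\vol(\mathcal E_l)}\le2^{-n\delta+o(n)}.
\end{equation*}
These bounds survive the factor $2^{o(n)}$. Hence the error probability vanishes for some sequence of invertible matrices $\boldsymbol\Phi$.
\end{IEEEproof}

The bound (\ref{eq_rate}) is a vector version of the entropy-difference rates in \cite{Pastore21}. If $(a_{kl})$ has determinant $D$, the chain rule gives
\begin{equation}\label{eq_chain}
\sum_k\sigma_k=d\log|D|+\sum_l\log|\mb A_l|-C .
\end{equation}
From here until Section~\ref{subsec_many} we take $L=2$, except in the general Lemma~\ref{lem_pair}. We call the two coefficient vectors $\mb a=(a_1,a_2)$ and $\mb b=(b_1,b_2)$. The covariance of $(S_1,S_2)$ given $Y$ is the inverse of the matrix $\mb J$ with blocks
\begin{equation}\label{eq_J}
\mb J_{ll}=\mb I_d+\mb G_l^T\mb G_l,\qquad\mb J_{12}=\mb J_{21}^T=\mb G_1^T\mb G_2 .
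\end{equation}

\begin{remark}\label{rem_scalar}
The solutions of $U_1=0$ are $(S_1,S_2)=(-a_2\mb A_1^{-1}\mb v,\,a_1\mb A_2^{-1}\mb v)$, and on them $U_2=D\mb v$. Restricting the quadratic form $\mb J$ to this subspace gives $\sigma_2$, and (\ref{eq_chain}) then gives $\sigma_1$. For $d=t$ and $\mb A_l=\beta_l\mb I_t$ we obtain
\begin{equation}\label{eq_scalar}
\sigma_1=\tfrac12\log|\mb M|-C,\quad\sigma_2=t\log|D\beta_1\beta_2|-\tfrac12\log|\mb M|,
\end{equation}
where $\mb M=(\tilde a_1^2+\tilde a_2^2)\mb I_t+\mb E^T\mb E$, $\mb E=\tilde a_1\mb G_2-\tilde a_2\mb G_1$ and $\tilde a_l=a_l\beta_l$. With these values, (\ref{eq_rate}) gives the rates of \cite[Theorem~1]{Zhang23} and \cite[Theorem~1]{Zhang24}.
\end{remark}

We now optimize the scaling matrices. Let $\rho_1,\dots,\rho_d$ be the singular values of
\begin{equation}\label{eq_rho}
\mb J_{11}^{-1/2}\mb J_{12}\mb J_{22}^{-1/2}.
\end{equation}
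They lie in $[0,1)$ because $\mb J\succ\mb 0$. They are the canonical correlations of $S_1$ and $S_2$ given $Y$, and do not depend on the choice of the factors $\mb B_l$. For $0<w<1$ write $w_1=w$ and $w_2=1-w$, and let $\gamma_i$ be the unique positive root of
\begin{equation}\label{eq_gamma}
w_2\,\gamma_i(\gamma_i-\rho_i)=w_1(1-\rho_i\gamma_i).
\end{equation}
With $q_i=\gamma_i^2-2\rho_i\gamma_i+1$, define
\begin{align}
\phi_1(w)&=\frac12\sum_{i=1}^d\log\frac{\gamma_i^2(1-\rho_i^2)}{q_i},\label{eq_phi1}\\
\phi_2(w)&=\frac12\sum_{i=1}^d\log\frac{1-\rho_i^2}{q_i}.\label{eq_phi2}
\end{align}
At the endpoints put $\phi_1(1)=\phi_2(0)=0$ and $\phi_1(0)=\phi_2(1)=\sum_i\log\rho_i$, which may be $-\infty$.

\begin{lem}\label{lem_pair}
Let $S_1,S_2\in\mathbb R^d$ and $V$ be any jointly Gaussian vectors such that $\operatorname{Cov}(S_1,S_2|V)$ has an inverse $\mb J$. Define $\rho_i$ and $\phi_l$ from $\mb J$ as above. The following hold, with $0<w<1$ in the first three parts.
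\begin{enumerate}
\item There are invertible $\mb A_1,\mb A_2$ such that, for $l=1,2$,
\begin{equation*}
\log|\mb A_l|-\sigma(\mb A_1S_1+\mb A_2S_2|V)=\tfrac12\log|\mb J_{ll}|+\phi_l(w).
\end{equation*}
\item There are $\xi_i>0$ such that
\begin{align*}
\phi_1(w)&=\tfrac d2\log w_1+\tfrac12\textstyle\sum_i\log(1+\rho_i\xi_i),\\
\phi_2(w)&=\tfrac d2\log w_2+\tfrac12\textstyle\sum_i\log(1+\rho_i/\xi_i).
\end{align*}
Moreover, $\frac d2\log w_l\le\phi_l(w)<0$.
\item $\sum_i\log\rho_i\le\phi_1(w)+\phi_2(w)\le\sum_i\log\frac{1+\rho_i}2$, and the upper bound equals $2\phi_1(\frac12)=2\phi_2(\frac12)$.
\item The $\phi_l$ are continuous from $[0,1]$ to $[-\infty,0]$. If $x_1,x_2\le0$ and, for every $w\in(0,1)$, at least one of the inequalities $x_l\le\phi_l(w)$ holds, then both hold for some $w\in[0,1]$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Let $\mb O_1\diag(\rho_i)\mb O_2^T$ be a singular value decomposition of (\ref{eq_rho}), and put $\mb Q_l=\mb O_l^T\mb J_{ll}^{1/2}$. Then
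\begin{equation}\label{eq_normal}
\mb J_{ll}=\mb Q_l^T\mb Q_l,\qquad\mb J_{12}=\mb Q_1^T\diag(\rho_i)\mb Q_2 .
\end{equation}
Given $V$, the pairs formed by the $i$th entries of $\mb Q_1S_1$ and $\mb Q_2S_2$ are independent for different $i$. Both entries have variance $1/(1-\rho_i^2)$, and their correlation coefficient is $-\rho_i$. With
\begin{equation}\label{eq_optA}
\mb A_1=\diag(\gamma_i)\mb Q_1,\qquad\mb A_2=\mb Q_2,
\end{equation}
the conditional covariance of the sum is $\diag(q_i/(1-\rho_i^2))$. This proves 1).

Comparing the two sides of (\ref{eq_gamma}) shows that $\rho_i<\gamma_i<1/\rho_i$, where $1/0=\infty$. Since $q_i=\gamma_i(\gamma_i-\rho_i)+(1-\rho_i\gamma_i)$, we also have $w_1q_i=\gamma_i(\gamma_i-\rho_i)$ and $w_2q_i=1-\rho_i\gamma_i$. Put $\xi_i=(1-\rho_i\gamma_i)/(\gamma_i-\rho_i)$. Then
\begin{equation*}
1+\rho_i\xi_i=\frac{\gamma_i(1-\rho_i^2)}{\gamma_i-\rho_i},\qquad1+\frac{\rho_i}{\xi_i}=\frac{1-\rho_i^2}{1-\rho_i\gamma_i},
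\end{equation*}
which gives the identities and the lower bound in 2). The upper bound follows from $q_i-\gamma_i^2(1-\rho_i^2)=(1-\rho_i\gamma_i)^2$ and $q_i-(1-\rho_i^2)=(\gamma_i-\rho_i)^2$.

For 3), write
\begin{equation*}
\phi_1(w)+\phi_2(w)=\sum_i\log\frac{1-\rho_i^2}{\gamma_i+1/\gamma_i-2\rho_i}.
\end{equation*}
We have $2\le\gamma_i+1/\gamma_i\le\rho_i+1/\rho_i$, and $\gamma_i=1$ at $w=\frac12$.

Finally, $\gamma_i$ is continuous in $w$ and tends to $\rho_i$ as $w\to0$ and to $1/\rho_i$ as $w\to1$. This gives the continuity in 4). The sets $\{w\in[0,1]:x_l\le\phi_l(w)\}$ are then closed. The first contains $1$, the second contains $0$, and together they cover $[0,1]$. As $[0,1]$ is connected, they intersect.
\end{IEEEproof}

\begin{thm}\label{thm_region}
Consider the two-user MIMO MAC with constraints (\ref{eq_cov}) and lattice dimension $dn$, where $d\ge\max_l\operatorname{rank}\mb K_l$. Define $\phi_l$ from (\ref{eq_J}). A positive pair $(R_1,R_2)$ is achievable by CFMA codes with $a_1a_2\ne0$ if and only if, for some $w\in[0,1]$,
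\begin{equation}\label{eq_region}
\begin{gathered}
R_1\le C_1+\phi_1(w),\qquad R_2\le C_2+\phi_2(w),\\
R_1+R_2\le C .
\end{gathered}
\end{equation}
Every such pair is achieved by matrix scaling with $\mb a=(1,1)$ and $\mb b=(1,0)$ or $(0,1)$.
\end{thm}

\begin{IEEEproof}
We begin with achievability. By lowering both rates slightly and using the continuity of $\phi_l$, we may assume $0<w<1$. Take the matrices of Lemma~\ref{lem_pair} with $V=Y$, for which $\frac12\log|\mb J_{ll}|=C_l$. Multiply $\mb A_1$ by $\theta\in(0,1]$, and let $r_l(\theta)=\log|\mb A_l|-\sigma(T_1+T_2|Y)$ for the resulting matrices. These functions are continuous and $r_l(1)\ge R_l$. As $\theta\to0$, the term $\sigma(T_1+T_2|Y)$ has a finite limit, so $r_1(\theta)\to-\infty$. Hence there is a $\theta$ at which $r_l(\theta)=R_l$ for one user $l$ and $r_j(\theta)\ge R_j$ for the other user $j$. Choose $U_2=T_j$. By (\ref{eq_chain}),
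\begin{equation*}
\log|\mb A_j|-\sigma_2=C-r_l(\theta)=C-R_l\ge R_j,
\end{equation*}
and Theorem~\ref{thm_rate} applies.

For the converse, the dithers are independent of the messages, so the usual MAC converse gives $R_l\le C_l$ and $R_1+R_2\le C$. By part 4) of Lemma~\ref{lem_pair}, it remains to exclude that
\begin{equation}\label{eq_contra}
R_l>C_l+\phi_l(w)+2\epsilon,\qquad l=1,2,
\end{equation}
for some $w\in(0,1)$ and $\epsilon>0$. We add an output that makes the codewords conditionally independent, a device that goes back to Ozarow \cite{Ozarow80}. We then apply Young's inequality with exponents close to those at which it yields the entropy power inequality \cite{Lieb78}.

By (\ref{eq_cov}), each $\mb x_{l,s}$ lies almost surely in the range of $\mb B_l$. Applying the pseudoinverse of $\mb B_l$, we can write $\mb x_{l,s}=\mb B_l\mb v_{l,s}$ with $\frac1n\sum_s\mathbb E[\mb v_{l,s}\mb v_{l,s}^T]\preceq\mb I_d$. With $\mb Q_l$ and $\xi_i$ from Lemma~\ref{lem_pair}, define
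\begin{equation*}
\mb F_1=\begin{bmatrix}\mb G_1\\ \diag(\sqrt{\rho_i\xi_i})\mb Q_1\end{bmatrix},\quad
\mb F_2=\begin{bmatrix}\mb G_2\\ -\diag(\sqrt{\rho_i/\xi_i})\mb Q_2\end{bmatrix}.
\end{equation*}
Let $\tilde{\mb y}_s=\mb F_1\mb v_{1,s}+\mb F_2\mb v_{2,s}+\mb z_s'$, where $\mb z_s'$ is $\mb z_s$ followed by $d$ new independent standard Gaussian entries. Then $\mb y$ is a part of $\tilde{\mb y}$. By (\ref{eq_normal}) we have $\mb F_1^T\mb F_2=\mb 0$, and part 2) of the lemma gives
\begin{equation}\label{eq_Ctilde}
\tilde C_l:=\tfrac12\log|\mb I_d+\mb F_l^T\mb F_l|=C_l+\phi_l(w)-\tfrac d2\log w_l .
\end{equation}
Let $\tilde{\mb y}^{(l)}$ be the orthogonal projection of $\tilde{\mb y}$ on the range of $\bar{\mb F}_l$. The two ranges are orthogonal. So $(\mb t_1,\tilde{\mb y}^{(1)})$, $(\mb t_2,\tilde{\mb y}^{(2)})$ and the remaining component of $\tilde{\mb y}$ are independent. Given $\tilde{\mb y}$, the codewords are therefore independent, with densities $p_l(\cdot|\tilde{\mb y}^{(l)})$.

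Consider the information density
\begin{equation*}
\imath_l=\log\big(\vol(\mathcal V_l)\,p_l(\mb t_l|\tilde{\mb y}^{(l)})\big).
\end{equation*}
Its mean is $I(\mb t_l;\tilde{\mb y}^{(l)})$, which is at most $n\tilde C_l$ by the Gaussian maximum entropy bound. Since $\mathbb E[2^{-\imath_l}]\le1$, we have $\Pr(\imath_l\le-x)\le2^{-x}$, so the negative part of $\imath_l$ has mean less than $2$. Markov's inequality for the positive part shows that the events $\mathcal G_l=\{\imath_l\le n(\tilde C_l+\epsilon)\}$ satisfy
\begin{equation}\label{eq_good}
\liminf_{n\to\infty}\Pr(\mathcal G_l)\ge\frac{\epsilon}{\tilde C_l+\epsilon}>0 .
\end{equation}
The two events are independent.

Fix $\tilde{\mb y}$, and let $\psi_l$ be the conditional density of $a_l\mb t_l$, set to zero where $\mathcal G_l$ fails. Put $\nu=\vol(\Lambda^{(1)})$. Since $a_l\ne0$ and $a_l\Lambda_l\subseteq\Lambda^{(1)}$, we have $\nu\le|a_l|^N\vol(\Lambda_l)$. By (\ref{eq_vol}), (\ref{eq_contra}) and (\ref{eq_Ctilde}), for large $n$,
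\begin{equation}\label{eq_sup}
\|\psi_l\|_\infty\le\frac{2^{n(\tilde C_l+\epsilon)}}{|a_l|^NM_l\vol(\Lambda_l)}\le\frac{2^{-n\epsilon}w_l^{-N/2}}{\nu},
\end{equation}
while $\|\psi_l\|_1\le1$. The first step succeeds exactly when $\mb u_1$ lies in
\begin{equation*}
\mathcal D=\{\mb u:g_1(\mb y,\mb u\bmod\Lambda^{(1)})=\mb u\}.
\end{equation*}
This set has at most one point in each coset, so $\vol(\mathcal D)\le\nu$. The conditional probability that the first step succeeds and both $\mathcal G_l$ occur is $\int_{\mathcal D}\psi_1*\psi_2$.

The sharp form of Young's inequality \cite{Beckner75,Brascamp76} states the following. If $\theta_1,\theta_2,\theta_3>0$ sum to one and $\psi_j\ge0$ on $\mathbb R^N$, then
\begin{equation}\label{eq_young}
\int(\psi_1*\psi_2)\psi_3\le\prod_{j=1}^3\left(\frac{\theta_j^{\theta_j}}{(1-\theta_j)^{1-\theta_j}}\right)^{N/2}\|\psi_j\|_{\frac1{1-\theta_j}} .
\end{equation}
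Take $\psi_3$ to be the indicator of $\mathcal D$, and take $\theta_1=\tau w_1$, $\theta_2=\tau w_2$, $\theta_3=1-\tau$ with $0<\tau<1$. The norm of $\psi_3$ is at most $\nu^\tau$, and that of $\psi_l$ is at most $\|\psi_l\|_\infty^{\tau w_l}$ for $l=1,2$. When we insert (\ref{eq_sup}), the powers of $\nu$, $w_l$ and $\tau$ cancel. What is left is
\begin{equation*}
\int_{\mathcal D}\psi_1*\psi_2\le2^{-n\epsilon\tau+N\zeta(\tau)/2},
\end{equation*}
where
\begin{equation*}
\zeta(\tau)=(1-\tau)\log(1-\tau)-\sum_{l=1}^2(1-\tau w_l)\log(1-\tau w_l).
\end{equation*}
Since $w_1+w_2=1$, we have $\zeta(\tau)=O(\tau^2)$. For a small fixed $\tau$, the bound thus vanishes as $n\to\infty$, uniformly in $\tilde{\mb y}$. The first step therefore fails with probability at least $\Pr(\mathcal G_1)\Pr(\mathcal G_2)-o(1)$. By (\ref{eq_good}) this does not tend to zero, so (\ref{eq_contra}) is impossible.
\end{IEEEproof}

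\begin{remark}
Suppose $d=t$ and only the average power of each user is limited, to $P$. The achievable set is then the union of the regions (\ref{eq_region}) over all $\mb K_1,\mb K_2$ of trace at most $P$. For the converse, pass to a subsequence of codes whose average covariances converge to some $\mb K_l$. Apply the proof above with $\mb K_l+\delta\mb I_t$, let $\delta\to0$ for each fixed $w\in(0,1)$, and use part 4) of Lemma~\ref{lem_pair}.
\end{remark}

The case $a_1a_2=0$ is successive cancellation, which by Theorem~\ref{thm_rate} achieves all positive pairs below the corners $(C_1,C-C_1)$ and $(C-C_2,C_2)$. By (\ref{eq_normal}), the corners differ in each coordinate by
\begin{equation}\label{eq_Delta}
\Delta=C_1+C_2-C=-\frac12\sum_i\log(1-\rho_i^2).
\end{equation}
If $\Delta=0$, the pentagon is a rectangle and successive cancellation suffices. Otherwise all points of the dominant face are positive, and we have the following exact conditions.

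\begin{coro}\label{coro_face}
In the setting of Theorem~\ref{thm_region}, let $\Delta>0$ and consider CFMA codes with $a_1a_2\ne0$.
\begin{enumerate}
\item Some point of the dominant face is achievable if and only if
\begin{equation}\label{eq_sumcond}
\prod_{i=1}^d\frac{1+\rho_i}{1-\rho_i}\ge4^d .
\end{equation}
\item The whole dominant face is achievable if and only if
\begin{equation}\label{eq_facecond}
|\mb G_1^T\mb G_2|^2\ge\big|\mb I_r+\mb G_1\mb G_1^T+\mb G_2\mb G_2^T\big| .
\end{equation}
\item A positive pair with $R_1+R_2\le C$ is achievable if
\begin{equation}\label{eq_simple}
2^{-2(C_1-R_1)/d}+2^{-2(C_2-R_2)/d}\le1 .
\end{equation}
\end{enumerate}
If successive cancellation is also allowed, then $(R_1-\frac d4,R_2-\frac d4)$ is achievable for every pair in the pentagon with $R_1,R_2>\frac d4$.
\end{coro}

\begin{IEEEproof}
By (\ref{eq_Delta}), condition (\ref{eq_sumcond}) says that $\sum_i\log\frac{1+\rho_i}2\ge-\Delta$. This is necessary by (\ref{eq_region}) and part 3) of Lemma~\ref{lem_pair}. If it holds, the midpoint $R_l=C_l-\Delta/2$ satisfies (\ref{eq_region}) with $w=\frac12$.

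Since $\prod_i\rho_i=|\mb G_1^T\mb G_2|\,2^{-C_1-C_2}$, condition (\ref{eq_facecond}) says that $\sum_i\log\rho_i\ge-\Delta$. If it holds, then $\phi_1(w)+\phi_2(w)\ge-\Delta$ for all $w$. A point of the face therefore satisfies at least one of the two individual bounds for each $w$, and part 4) of the lemma applies. Conversely, the corner $(C_1,C_2-\Delta)$ forces $\phi_1(w)=0$. Hence $w=1$ and $-\Delta\le\phi_2(1)=\sum_i\log\rho_i$.

For 3), take $w=2^{-2(C_1-R_1)/d}$ and use $\phi_l(w)\ge\frac d2\log w_l$.

For the last claim, put $R_l'=R_l-\frac d4$. If $R_1'\le C-C_2$ or $R_2'\le C-C_1$, the pair $(R_1',R_2')$ lies below a corner. Otherwise $R_1+R_2\le C$ gives $R_l'<C_l-\frac d2$ for both users, and (\ref{eq_simple}) holds.
\end{IEEEproof}

\begin{remark}
By (\ref{eq_simple}), the midpoint of the face is achievable whenever $\Delta\ge d$. Now let $d=t$ and $\mb K_l=P\mb K_l^0$ with fixed $\mb K_l^0\succ\mb 0$. If $\mb H_1^T\mb H_2$ is nonsingular and $r<2t$, the left side of (\ref{eq_facecond}) grows as $P^{2t}$ and the right side is $O(P^r)$. The whole face is then achievable for all large $P$. If instead some $\mb K_l$ has rank below $d$, as may happen for water-filling covariances, then (\ref{eq_facecond}) fails, but (\ref{eq_sumcond}) and (\ref{eq_simple}) still apply. Each additional dimension contributes a $\rho_i=0$, so $d$ is best taken as small as possible.
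\end{remark}

\section{Case study}\label{sec_case}
We evaluate the region for the two channel families studied in \cite{Zhang23}, and then turn to more than two users.

\subsection{SIMO MAC}
Let $t=d=1$, let $K_1=K_2=P$, and let the channel vectors satisfy $\mb h_1^T\mb h_2\ne0$. There is one canonical correlation,
\begin{equation}
\rho=\frac{P|\mb h_1^T\mb h_2|}{\sqrt{(1+P\|\mb h_1\|^2)(1+P\|\mb h_2\|^2)}} .
\end{equation}
By Corollary~\ref{coro_face}, codes with $a_1a_2\ne0$ reach the sum capacity if and only if $\rho\ge3/5$, and cover the dominant face if and only if $\rho\ge1/\sqrt2$. For $r=1$ these are the thresholds of \cite[Theorem~3]{Zhu17}. For $\mb h_1^T\mb h_2>0$, the first is equivalent to the sufficient condition of \cite[Lemma~2]{Zhang23}. What is new here is that no choice of lattices, shaping, modulation or decoders of the form (\ref{eq_decoder}) can lower them. In particular, if $|\mb h_1^T\mb h_2|\le\frac35\|\mb h_1\|\|\mb h_2\|$, then no such code reaches the sum capacity at any power.

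\subsection{Diagonal $2$-by-$2$ MIMO MAC}
Let $d=t=r=2$ and $\mb G_l=\diag(g_{l1},g_{l2})$. Then
\begin{equation}
\rho_i=\frac{|g_{1i}g_{2i}|}{\sqrt{(1+g_{1i}^2)(1+g_{2i}^2)}} .
\end{equation}
A scalar scaling has to serve both subchannels at once, while (\ref{eq_optA}) aligns each of them. The next example shows that the difference can be arbitrarily large, even with optimized precoders.

\begin{lem}\label{lem_example}
Let $\mb H_1=\mb H_2=\mb I_2$, $\mb K_1=P_0\diag(1,9)$ and $\mb K_2=P_0\diag(9,1)$. Matrix scaling achieves the whole dominant face for all $P_0\ge1.21$. For these covariances and any square precoders, the rates of \cite[Theorem~1]{Zhang23} and \cite[Theorem~1]{Zhang24} with $a_1a_2\neq0$ do not reach the dominant face for any $P_0$. For any coefficients, they fall short of the face point $(\frac34C,\frac14C)$ by at least $\frac14\log P_0-O(1)$ in some coordinate as $P_0\to\infty$.
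\end{lem}

\begin{IEEEproof}
Here $C=\log(1+10P_0)$, which is also the sum capacity under the power limit $10P_0$. Condition (\ref{eq_facecond}) reads $9P_0^2\ge1+10P_0$, and this holds for $P_0\ge1.21$.

Now use Remark~\ref{rem_scalar} with $\alpha=\tilde a_1^2+\tilde a_2^2$. For any precoders, the rows of $\mb G_1$ have norms $\sqrt{P_0}$ and $3\sqrt{P_0}$, and those of $\mb G_2$ have norms $3\sqrt{P_0}$ and $\sqrt{P_0}$. The triangle inequality in each row gives
\begin{equation*}
\operatorname{tr}(\mb E^T\mb E)\ge P_0(10\alpha-12|\tilde a_1\tilde a_2|)\ge4P_0\alpha,
\end{equation*}
so $|\mb M|\ge\alpha^2(1+4P_0)$. If $a_1a_2\ne0$, then $\beta_1^2+\beta_2^2\le\alpha$, and (\ref{eq_rate}) with (\ref{eq_scalar}) gives
\begin{align*}
R_1+R_2&\le\log\frac{(1+10P_0)^2}{4(1+4P_0)}<C,\\
R_l&\le\frac12\log\frac{(1+10P_0)^2}{1+4P_0}=\frac12\log P_0+O(1).
\end{align*}
If $a_1a_2=0$, the user decoded first has rate at most $C-C_1=C-C_2=O(1)$. The same estimate shows that $(\frac34C,\frac14C)$ lies on the face for large $P_0$. Since $C=\log P_0+O(1)$, the last claim follows.
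\end{IEEEproof}

\subsection{More than two users}\label{subsec_many}
For distinct users $j,k$ define
\begin{equation*}
\underline C_{j|k}=C_{\{j,k\}}-C_k,\qquad\overline C_{j|k}=C_{[L]\setminus\{k\}}-C_{[L]\setminus\{j,k\}} .
\end{equation*}
The first is the rate of user $j$ when user $k$ is noise and all others are removed. The second is its rate when user $k$ is removed and all others are noise. Given a rate tuple, we form two graphs on the users. The \emph{lower graph} joins $j$ and $k$ if
\begin{equation*}
R_j\ge\underline C_{j|k}+\tfrac d2\quad\text{and}\quad R_k\ge\underline C_{k|j}+\tfrac d2 .
\end{equation*}
The \emph{upper graph} joins them if
\begin{equation*}
R_j\le\overline C_{j|k}-\tfrac d2\quad\text{and}\quad R_k\le\overline C_{k|j}-\tfrac d2 .
\end{equation*}

\begin{thm}\label{thm_many}
A positive rate tuple with $\sum_lR_l\le C$ is achievable if its lower graph or its upper graph is connected. Matrix scaling with coefficients in $\{0,\pm1\}$ suffices.
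\end{thm}

\begin{IEEEproof}
Using a spanning tree, number the users so that each $k<L$ has a neighbor with a larger index. We set $\mb A_L=\mb I_d$ and choose $\mb A_{L-1},\dots,\mb A_1$ in turn. Write $\nu_l=\log|\mb A_l|-R_l$. Theorem~\ref{thm_rate} requires that the value of $\sigma$ in each step be at most the smallest $\nu_l$ among the users involved in that step. Our coefficient matrices will be unimodular, so (\ref{eq_chain}) gives
\begin{equation}\label{eq_budget}
\sum_k\sigma_k\le\sum_l\nu_l .
\end{equation}
We use Lemma~\ref{lem_pair} with $w=\frac12$, where $\phi_l\ge-\frac d2$. Part 1) of the lemma remains true if both matrices are multiplied on the left by the same invertible matrix, so one of the two may be prescribed.

Suppose first that the upper graph is connected, and let $j>k$ be a neighbor of $k$. Apply the lemma to $(S_k,S_j)$ with $V=Y$. The two values of $\frac12\log|\mb J_{ll}|$ are $\overline C_{k|j}$ and $\overline C_{j|k}$. After a change of sign we obtain $\mb A_k$ with $\sigma(T_k-T_j|Y)\le\min(\nu_k,\nu_j)$. Let $\tau_k$ be the value of $\sigma$ for $T_k-T_j$ given $Y$ and all differences $T_l-T_{l'}$ with $l,l'>k$. Then
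\begin{equation}\label{eq_upper}
\tau_k\le\min\big(\nu_k,\max_{l>k}\nu_l\big).
\end{equation}
Multiply $\mb A_k$ by $\theta\in(0,1]$. Both sides are continuous in $\theta$. As $\theta\to0$, the left side has a finite limit and the right side tends to $-\infty$. We fix $\theta$ so that equality holds.

For $k=L-1,\dots,1$, the receiver decodes $T_k-T_m$, where $m>k$ maximizes $\nu_m$. The earlier combinations span the differences among the users above $k$. So this step has $\sigma=\tau_k=\min(\nu_k,\nu_m)$, as required. The last combination is a single $T_m$ with $\nu_m=\max_l\nu_l$. The right sides of (\ref{eq_upper}) telescope to $\sum_l\nu_l-\max_l\nu_l$, so (\ref{eq_budget}) gives the condition for the last step.

Suppose now that the lower graph is connected, and again let $j>k$ be a neighbor of $k$. Apply the lemma to $(S_k,S_j)$, with $V$ consisting of $Y$ and all the other $S_l$. We obtain $\mb A_k$ with
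\begin{equation*}
\sigma(T_j+T_k|V)\le\log|\mb A_l|-C_l+\tfrac d2,\qquad l=j,k.
\end{equation*}
Subtracting this from $\sigma(T_j,T_k|V)=\log|\mb A_j|+\log|\mb A_k|-C_{\{j,k\}}$ gives $\sigma(T_k|V,T_j+T_k)\ge\max(\nu_j,\nu_k)$. Put $W_k=\sum_{l\ge k}T_l$ and $\tau_k=\sigma(T_k|Y,S_1,\dots,S_{k-1},W_k)$. The conditioning here is a function of $(V,T_j+T_k)$, so
\begin{equation}\label{eq_lower}
\tau_k\ge\max\big(\nu_k,\min_{l>k}\nu_l\big).
\end{equation}
Multiply $\mb A_k$ by $\theta\in(0,1]$. As $\theta\to0$, the left side tends to $-\infty$ because $\tau_k\le\log|\mb A_k|$, while the right side stays bounded below. By continuity we can again fix $\theta$ so that equality holds.

The receiver first decodes $W_1$. For $k=1,\dots,L-1$, it then decodes $T_k$ if $\nu_k\ge\min_{l>k}\nu_l$, and $W_{k+1}$ otherwise. Before this step it knows $T_1,\dots,T_{k-1}$ and $W_k=T_k+W_{k+1}$. Either choice thus reveals both $T_k$ and $W_{k+1}$ and has $\sigma=\tau_k$, which equals the smallest $\nu_l$ among the users involved. The right sides of (\ref{eq_lower}) telescope to $\sum_l\nu_l-\min_l\nu_l$. Hence (\ref{eq_budget}) gives $\sigma(W_1|Y)\le\min_l\nu_l$, which is the condition for the first step.

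In both cases every $T_l$ is an integer combination of the decoded combinations, so the coefficient matrix is indeed unimodular.
\end{IEEEproof}

\begin{coro}\label{coro_many}
Let $d=t$ and $\mb K_l=P\mb K_l^0$, with fixed $\mb K_l^0\succ\mb 0$ and $P\ge1$. There is a constant $c>0$, independent of $P$, with the following properties.
\begin{enumerate}
\item If every $\mb H_l$ has full row rank, then all tuples with $\sum_lR_l=C$ and $R_l\ge c$ for every $l$ are achievable.
\item If $r<Lt$ and any $L-1$ of the $\mb H_l$, placed side by side, have full column rank, then all tuples with $\sum_lR_l=C$ and $R_l\le C_l-c$ for every $l$ are achievable.
\end{enumerate}
In either case, the achievable fraction of the dominant face, in $(L-1)$-dimensional volume, tends to one as $P\to\infty$.
\end{coro}

\begin{IEEEproof}
In case 1),
\begin{equation*}
\underline C_{j|k}\le\tfrac12\log\big|\mb I_r+(\mb G_k\mb G_k^T)^{-1}\mb G_j\mb G_j^T\big|,
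\end{equation*}
and the right side does not depend on $P$. For large $c$ the lower graph is complete.

In case 2), both $C_{[L]\setminus\{k\}}$ and $\sum_{l\ne k}C_l$ equal $\frac{(L-1)t}2\log P+O(1)$, so they differ by at most a constant $c'$. Since $C_{\mathcal S}\le\sum_{l\in\mathcal S}C_l$, it follows that $\overline C_{j|k}\ge C_j-c'$. For $c=c'+\frac d2$ the upper graph is complete. The rates are positive, because $R_k\ge C-\sum_{l\ne k}C_l+c\ge c-c'$.

Within the hyperplane $\sum_lR_l=C$, the face lies in the simplex $\{R_l\ge0\}$, of size $C$, and in the simplex $\{R_l\le C_l\}$, of size $\sum_lC_l-C$. The first size tends to infinity in case 1), and the second does so in case 2). The achievable tuples found above belong to the face, and they form a similar simplex whose size is smaller by $Lc$.
\end{IEEEproof}

\section{Conclusion}
For the two-user Gaussian MIMO MAC with given covariance constraints and lattice dimension, we have determined the positive rate pairs achievable with one dithered lattice codebook per user when the first decoded combination involves both users. Matrix scaling attains all of them, and the region depends on the channel only through $C_1$, $C_2$ and the canonical correlations. The converse concerns decoders of the form (\ref{eq_decoder}). It does not restrict joint decoding, time sharing, or schemes with more decoding steps such as the parallel scheme of \cite{Zhang24}. For more than two users we have only a sufficient condition. The exact region in that case, and the high-power behavior for $t<r<(L-1)t$, are left open.

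\begin{thebibliography}{18}

\bibitem{Tse05}
D.~Tse and P.~Viswanath, \emph{Fundamentals of Wireless Communication}. Cambridge Univ. Press, 2005.

\bibitem{ElGamalKim}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.

\bibitem{Rimoldi96}
B.~Rimoldi and R.~Urbanke, ``A rate-splitting approach to the Gaussian multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~2, 1996.

\bibitem{Nazer11}
B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~10, 2011.

\bibitem{Ordentlich13}
O.~Ordentlich, U.~Erez, and B.~Nazer, ``Successive integer-forcing and its sum-rate optimality,'' arXiv:1307.2105, 2013.

\bibitem{Nazer16}
B.~Nazer, V.~Cadambe, V.~Ntranos, and G.~Caire, ``Expanding the compute-and-forward framework: Unequal powers, signal levels, and multiple linear combinations,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~9, 2016.

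\bibitem{Pastore21}
A.~Pastore, S.~H. Lim, C.~Feng, B.~Nazer, and M.~Gastpar, ``A unified discretization approach to compute-forward: From discrete to continuous inputs,'' arXiv:2110.00132, 2021.

\bibitem{Khina11}
A.~Khina, Y.~Kochman, and U.~Erez, ``Physical-layer MIMO relaying,'' arXiv:1102.5357, 2011.

\bibitem{Yuan12}
X.~Yuan, T.~Yang, and I.~B. Collings, ``Multiple-input multiple-output two-way relaying: A space-division approach,'' arXiv:1209.3702, 2012.

\bibitem{Zhu17}
J.~Zhu and M.~Gastpar, ``Gaussian multiple access via compute-and-forward,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~5, pp. 2678--2695, 2017.

\bibitem{Zhang23}
L.~Zhang, J.~Evans, and J.~Zhu, ``CFMA for Gaussian MIMO multiple access channels,'' arXiv:2305.16047, 2023.

\bibitem{Zhang24}
L.~Zhang, J.~Evans, and J.~Zhu, ``Compute-forward multiple access for Gaussian MIMO channels,'' arXiv:2409.06110, 2024.

\bibitem{Loeliger97}
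H.-A. Loeliger, ``Averaging bounds for lattices and linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~6, 1997.

\bibitem{Ordentlich16}
O.~Ordentlich and U.~Erez, ``A simple proof for the existence of `good' pairs of nested lattices,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~8, 2016.

\bibitem{Erez04}
U.~Erez and R.~Zamir, ``Achieving $\frac12\log(1+\mathrm{SNR})$ on the AWGN channel with lattice encoding and decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~10, 2004.

\bibitem{Ozarow80}
L.~Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol.~59, no.~10, 1980.

\bibitem{Lieb78}
E.~H. Lieb, ``Proof of an entropy conjecture of Wehrl,'' \emph{Commun. Math. Phys.}, vol.~62, pp. 35--41, 1978.

\bibitem{Beckner75}
W.~Beckner, ``Inequalities in Fourier analysis,'' \emph{Ann. of Math.}, vol.~102, pp. 159--182, 1975.

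\bibitem{Brascamp76}
H.~J. Brascamp and E.~H. Lieb, ``Best constants in Young's inequality, its converse, and its generalization to more than three functions,'' \emph{Adv. Math.}, vol.~20, pp. 151--173, 1976.

\end{thebibliography}

\end{document}
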